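# An Effective Norm for Interpolating Bias-Free ReLU Classifiers: Generalization Bounds and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a depth-$L$ ReLU network without biases, of any width, that interpolates $N$ labels $\pm1$ on inputs in the unit ball. Let $\rho$ be the product of the Frobenius norms of its weight matrices. Known generalization bounds in terms of $\rho$ require $N$ of order at least $\rho^2$. We show that, when both labels occur in the sample, $\rho$ can be replaced by the root $\Lambda\ge1$ of
$$\Lambda^{2/L}+\Lambda^{-2/L}=\rho^{2/L}.$$
With high probability, every interpolant has test error $\tilde O(L^8\Lambda^2/N)$. Conversely, if $L\ge4$, $\Lambda^2\ge10^5L^3$ and the input dimension is unrestricted, there are distributions on which some interpolants have error $\Omega(\min\{1,\Lambda^2/(L^3N)\})$. Under the same conditions, $\Lambda$ also limits every algorithm that outputs a bias-free network, if the goal is to reproduce test labels within a tolerance $\epsilon\le1/L$. For layers of a fixed norm, $\Lambda/\rho$ is exponentially small in $L$. When $\rho$ exceeds its smallest possible value $2^{L/2}$ by a fixed factor $\kappa>1$, $\Lambda^2$ is of order $\exp(2\sqrt{L\log\kappa})$.

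## 1 Introduction

The product $\rho$ of the layer norms is a standard measure of the complexity of a deep network. It is central to the analysis of square loss classifiers by Xu, Rangamani, Liao, Galanti and Poggio [1]. They argue that training is biased towards interpolants with small $\rho$, and they bound the test error of an interpolant by roughly $\rho\sqrt{L/N}$. The dependence on $\rho$ looks final, because the Rademacher complexity of networks of norm $\rho$ can be of order $\rho/\sqrt N$ [3].

However, a classifier must produce outputs of both signs. Without biases, every layer has to keep the two classes apart, and this consumes norm. In fact it forces $\rho\ge2^{L/2}$, so the bound above is vacuous for $N<2^L$ even on the easiest data. How much of $\rho$ is left for overfitting once both labels have been fitted?

We answer this question up to factors polynomial in $L$ and $\log N$. What is left is the *effective norm* $\Lambda=\Lambda_L(\rho)\ge1$, defined by
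$$\Lambda^{2/L}+\Lambda^{-2/L}=\rho^{2/L}.\tag{1}$$

The formula comes from area. A layer that preserves the area spanned by the features of the two classes can stretch one direction by $s$ and shrink the other by $1/s$, at a squared norm of $s^2+s^{-2}$. Over $L$ layers the stretching adds up to $s^L=\Lambda$. A network can use all of it to overfit, by suppressing one class in its first half and restoring that class in its second half. The main work is to prove that no interpolant can do substantially more. Operator norms do not suffice for this, since their product can be exponentially larger than $\Lambda$.

**Contributions** All results concern bias-free ReLU networks and inputs in the unit ball. The lower bounds assume $L\ge4$, $\Lambda^2\ge10^5L^3$ and a sufficiently large input dimension.

- If both labels occur in the sample, then with high probability every network with training margins at least 1 has error $\tilde O(L^8\Lambda^2/N)$ (Theorem 1). For instance, if all layers have squared norm $5/2$, then $\rho^2=2.5^L$ is replaced by $\Lambda^2=2^L$.
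- On some linearly separable distributions, an exact interpolant of norm at most $\rho$ has error $\Omega(\min\{1,\Lambda^2/(L^3N)\})$ (Theorem 2). This network has width two and no within-class variability on the training set.
- For $\epsilon\le1/L$, and again with both labels in the sample, an exact interpolant misses a test label by more than $\epsilon$ with probability $\tilde O(L^6\Lambda^2/(\epsilon^2N))$. In the worst case over distributions realized with norm $\rho$, no algorithm with positively homogeneous outputs improves on this by more than $\tilde O(L^9)$ (Theorems 1 and 3).

## 2 Related Work

Bounds through the product of Frobenius norms were given by Neyshabur, Tomioka and Srebro [2]. Golowich, Rakhlin and Shamir [3] reduced the explicit depth factor to $\sqrt L$, and Sellke [4] removed it in many cases. Combined with [5], these results give the rate $\tilde O(L\rho^2/N)$ for interpolants. They bound the Rademacher complexity of the whole norm ball, so the factor $\rho^2$ is unavoidable for them. We use the peeling method of [3] in Lemma 5.

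Other bounds take the operator norms as additional inputs [6], including a recent one that is independent of the width [7]. Still others use the measured stability of the network to noise in its hidden layers [8, 9]. We borrow layer-by-layer covering from [6] and perturbed forward passes from [8, 9]. Here the perturbations follow the features of one point of the opposite class, and stability is deduced from $\rho$ alone.

The norm cost per layer of a deep network is known to be related to rank [10, 11]. Súkeník, Mondelli and Lampert [12] showed that two orthogonal collapsed classes are optimal in the binary deep unconstrained features model. The inequality $\rho\ge2^{L/2}$ is close in spirit to these results, and serves only as our starting point.

Finally, the worst interpolant of a given norm has been studied in linear regression [14], following the critique of uniform convergence in [13]. Our lower bounds combine a new network with the classical device of a distribution with many rare points [15].

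## 3 Problem Setup

### 3.1 Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\hat a=a/|a|$. The letters $C,c$ denote positive absolute constants.

A network of depth $L\ge2$ is $f_W=T_L\circ\dots\circ T_1$, with scalar output. Here $T_k(h)=\sigma(W_kh)$ for $k<L$, $T_L(h)=W_Lh$, and $\sigma$ is the ReLU. The widths are arbitrary. We put $F_k=\|W_k\|$ and $\rho(W)=\prod_kF_k$.

The sample $(x_n,y_n)_{n=1}^N$ is drawn i.i.d. from a distribution $P$ with $|x|\le1$ and $y\in\{\pm1\}$. A network *interpolates* if $f_W(x_n)=y_n$ for all $n$. We consider two test errors,
$$\operatorname{err}_P(f)=P\big(yf(x)\le0\big),\qquad \operatorname{err}^\epsilon_P(f)=P\big(|f(x)-y|>\epsilon\big).$$
The second measures how often quasi-interpolation, in the sense of [1], fails on new data.

### 3.2 The effective norm

For $\rho\ge2^{L/2}$ write $\rho^{2/L}=2\cosh\tau$ with $\tau\ge0$. Then (1) gives
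$$\Lambda^2=e^{L\tau},\qquad \rho^2/\Lambda^2=(1+e^{-2\tau})^L.$$
Put $u=\log\cosh\tau$. Then $u\le\tau^2/2$ and $\tau=u+\log(1+\sqrt{1-e^{-2u}})\le u+\sqrt{2u}$. Hence, for $\rho=\kappa2^{L/2}$,
$$e^{2\sqrt{L\log\kappa}}\le\Lambda^2\le\kappa^2e^{2\sqrt{L\log\kappa}}.\tag{2}$$

### 3.3 Areas

Define
$$\mathcal A(a,b)=|a|\operatorname{dist}(b,\mathbb R_+a).$$
If $\langle a,b\rangle\ge0$, this is the area of the parallelogram spanned by $a$ and $b$. Otherwise it equals $|a||b|$. In particular $\mathcal A$ is symmetric.

For $a\ne0$ we split the norm of layer $k$ into a radial and a transversal part:
$$p_k(a)=|W_k\hat a|,\qquad q_k(a)=\|W_k(\mathrm{Id}-\hat a\hat a^\top)\|,\qquad p_k(a)^2+q_k(a)^2=F_k^2.$$

**Lemma 1.** *Let $a\ne0$.*

1. *We have $|T_k(a)|\le p_k(a)|a|$. If $t\ge0$ and $\xi\perp a$, then $|T_k(ta+\xi)-tT_k(a)|\le q_k(a)|\xi|$.*
2. *If $\langle a,b\rangle\ge0$, then $\mathcal A(T_ka,T_kb)\le p_k(a)q_k(a)\,\mathcal A(a,b)$.*
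3. *If $|a|,|b|\le1$, then $\mathcal A(T_1a,T_1b)\le F_1^2/2$.*

*Proof.* Part 1 holds because $\sigma$ is positively homogeneous and 1-Lipschitz. For part 2, write $b=ta+\xi$ with $\xi\perp a$. Then $t\ge0$ and $\mathcal A(a,b)=|a||\xi|$, so part 1 applies.

Part 3 follows from part 2 if $\langle a,b\rangle\ge0$. Otherwise write $b=-t\hat a+\xi$ with $t>0$, $\xi\perp a$ and $t^2+|\xi|^2\le1$. Let $r=|\sigma(W_1\hat a)|$. By Cauchy–Schwarz,
$$|T_1b|\le t\,|\sigma(-W_1\hat a)|+q_1(a)|\xi|\le\big(|\sigma(-W_1\hat a)|^2+q_1(a)^2\big)^{1/2}=\sqrt{F_1^2-r^2}.$$
Thus $\mathcal A(T_1a,T_1b)\le r\sqrt{F_1^2-r^2}\le F_1^2/2$. ∎

**Lemma 2.** *If $f_W$ takes a value $\ge1$ and a value $\le-1$ on the unit ball, then $\rho(W)\ge2^{L/2}$.*

*Proof.* The two outputs have $\mathcal A\ge1$. Hidden features are nonnegative, so part 2 of Lemma 1 applies to layers $2,\dots,L$, with $p_kq_k\le F_k^2/2$. Together with part 3 this gives $1\le\prod_k(F_k^2/2)$. ∎

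## 4 Generalization: Upper Bounds

Fix $\rho\ge2^{L/2}$ and $0<\epsilon\le1/L$, and put
$$\Lambda=\Lambda_L(\rho),\qquad \eta=\frac{\epsilon}{128L^2\Lambda}.$$
We will round one scalar per layer and per input. We first show that this rounding barely changes outputs that are close to 1 or larger. We then count the possible rounded outputs.

### 4.1 Perturbed forward passes

Let $\rho(W)\le\rho$, and let $b_0$ be a *reference input* in the unit ball with $f_W(b_0)\le-1$. Its features $b_k=T_k(b_{k-1})$ are nonzero, and $\hat b_L=-1$. Set
$$\mu_1=F_1,\qquad \mu_k=\max\{p_k(b_{k-1}),q_k(b_{k-1})\}\quad(k\ge2),\qquad M_k=\mu_1\cdots\mu_k.$$

**Definition 1.** A *run* from an input $x$, $|x|\le1$, is a sequence with $a_0=x$ and
$$a_k=T_k(a_{k-1})+\eta_kM_k\hat b_k,\qquad \eta_k\in[0,\eta],\qquad k=1,\dots,L.$$
The run is *confident* if $a_L\ge1-1/L$.

The ordinary forward pass is the run with all $\eta_k=0$. The direction of the perturbations is chosen so that they create no area.

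**Lemma 3.** *Let $(a_k)$ be a confident run. Then all $a_k$ are nonzero. Define $\gamma_1=F_1$ and*
$$\gamma_k=\max\{\mu_k,\ p_k(a_{k-1}),\ q_k(a_{k-1})\}\qquad(k\ge2).$$
*Then $\gamma_1\cdots\gamma_L\le4\Lambda$.*

*Proof.* Let $\mathcal A_k=\mathcal A(T_k(a_{k-1}),b_k)$. For $1\le k<L$ both arguments are nonnegative vectors. Adding a nonnegative multiple of $b_k$ to the first does not change its distance to $\mathbb R_+b_k$. Hence $\mathcal A_k=\mathcal A(a_k,b_k)$.

At the last layer, $T_L(a_{L-1})\ge a_L\ge1-1/L$ and $b_L\le-1$, so $\mathcal A_L\ge1-1/L$. Lemma 1 gives $\mathcal A_1\le F_1^2/2$ and
$$\mathcal A_k\le p_k(b_{k-1})\,q_k(b_{k-1})\,\mathcal A_{k-1}\qquad(k\ge2).$$
So all $\mathcal A_k$ are positive and all $a_k$ are nonzero. The last inequality then also holds with $a_{k-1}$ in place of $b_{k-1}$. Using whichever of the two attains $\gamma_k$, we get
$$\mathcal A_k\le\gamma_k\gamma_k'\mathcal A_{k-1},\qquad \gamma_k'=\sqrt{F_k^2-\gamma_k^2}.$$

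Put
$$X=\Big(\frac{F_1^2}{2}\prod_{k\ge2}\gamma_k^2\Big)^{1/L},\qquad Y=\Big(\frac{F_1^2}{2}\prod_{k\ge2}\gamma_k'^2\Big)^{1/L}.$$
The area inequalities give $XY\ge(1-1/L)^{2/L}\ge1-4/L^2$. Divide the $k$th factor of each product by $F_k^2$ and apply the arithmetic–geometric mean inequality to both. The two normalized $k$th factors sum to 1, so
$$X+Y\le\rho(W)^{2/L}\le2\cosh\tau.$$
Therefore $X(2\cosh\tau-X)\ge1-4/L^2$, which implies
$$X\le\cosh\tau+\sqrt{\sinh^2\tau+4/L^2}\le e^\tau+2/L\le e^{\tau+2/L}.$$
Finally, $\gamma_1\cdots\gamma_L=\sqrt2\,X^{L/2}\le\sqrt2\,e\,\Lambda\le4\Lambda$. ∎

**Lemma 4.** *Let $(a_k)$ and $(a_k')$ be runs from the same input. If $(a_k)$ is confident, then $|a_L'/a_L-1|\le\epsilon/4$.*

*Proof.* Take the $\gamma_k$ of Lemma 3 for the run $(a_k)$, and let $\Gamma_k=\gamma_1\cdots\gamma_k\ge M_k$. By Lemma 1, $|a_k|\le\gamma_k|a_{k-1}|+\eta\Gamma_k$. Iterating from layer $k$ to layer $L$ gives
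$$\frac{|a_k|}{\Gamma_k}\ge\frac{a_L}{\Gamma_L}-L\eta\ge\frac1{8\Lambda}-L\eta\ge\frac1{16\Lambda}.\tag{3}$$

Write $a_k'=t_ka_k+\xi_k$ with $\xi_k\perp a_k$, so that $t_0=1$ and $\xi_0=0$. We prove by induction that
$$|\xi_k|\le2k\eta\Gamma_k,\qquad |t_k-1|\le32k^2\eta\Lambda.\tag{4}$$
The second bound is at most $\epsilon/4$, so the induction hypothesis gives $0\le t_{k-1}\le2$. We have
$$a_k'-t_{k-1}a_k=\big[T_k(t_{k-1}a_{k-1}+\xi_{k-1})-t_{k-1}T_k(a_{k-1})\big]+(\eta_k'-t_{k-1}\eta_k)M_k\hat b_k.$$
By Lemma 1, the right side has norm at most $\gamma_k|\xi_{k-1}|+2\eta\Gamma_k\le2k\eta\Gamma_k$. The left side is the orthogonal sum $(t_k-t_{k-1})a_k+\xi_k$. This bounds $|\xi_k|$ as required, and by (3) it gives $|t_k-t_{k-1}|\le32k\eta\Lambda$. So (4) holds for all $k$. The output is a scalar, hence $t_L=a_L'/a_L$. ∎

### 4.2 Counting rounded outputs

We use two standard results. Below, $\zeta_n$ are independent uniform signs.

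*Contraction* [16, inequality (4.20)]. Let $\Phi:\mathbb R\to\mathbb R$ be convex and nondecreasing, let $Z\subset\mathbb R^m$ be bounded, and let each $\varphi_n$ be 1-Lipschitz with $\varphi_n(0)=0$. Then
$$\mathbb E\,\Phi\Big(\sup_{z\in Z}\sum_n\zeta_n\varphi_n(z_n)\Big)\le\mathbb E\,\Phi\Big(\sup_{z\in Z}\sum_n\zeta_nz_n\Big).$$

*Covering* ([17]; see [18, Theorem 12.8]). A set $Z\subset[-1,1]^m$ is said to $\theta$-shatter a set $D$ of coordinates if there are levels $(l_n)_{n\in D}$ such that, for every choice of signs, some $z\in Z$ satisfies $\zeta_n(z_n-l_n)\ge\theta$ on $D$. Let $0<\theta\le1$ and $d\ge1$. If every $\theta/4$-shattered set has at most $d$ elements, then $Z$ has a $\theta$-net in the sup norm of size at most $\exp(Cd\log^2(2m/\theta))$.

Let $\psi(s,u)=\sigma(s+u)-\sigma(s)$, applied coordinatewise. This function is positively homogeneous in $(s,u)$, is 1-Lipschitz in each argument, and satisfies $\psi(s,0)=0$.

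**Lemma 5.** *Fix $k\le L$, inputs $x_1,\dots,x_m$ in the unit ball, and vectors $c_0,\dots,c_{k-1}\in[0,2L]^m$. Consider all recursions*
$$g_0(n)=x_n,\qquad g_l(n)=\psi\big(c_{l-1}(n)\beta_l,\ U_lg_{l-1}(n)\big),\qquad |\beta_l|\le1,\quad\|U_l\|\le1,\tag{5}$$
*in arbitrary dimensions. Let $\mathcal G_k$ be the set of all resulting vectors $(\langle v,g_k(n)\rangle)_{n\le m}$ with $|v|\le1$. Then $\mathcal G_k\subset[-1,1]^m$. For $0<\theta\le1$ it has a $\theta$-net in the sup norm of size at most*
$$\exp\big(CL\theta^{-2}\log^3(Lm/\theta)\big).$$

*Proof.* Since $|\psi(s,u)|\le|u|$, we have $|g_l(n)|\le1$. Fix a nonempty $D\subset\{1,\dots,m\}$. Let $X_l$ be the supremum of $|\sum_{n\in D}\zeta_ng_l(n)|$ over all recursions (5).

For coordinate $i$ of layer $l$, let $u_i$ be the corresponding row of $U_l$, and put $r_i^2=\beta_{l,i}^2/L+|u_i|^2$. Then $\sum_ir_i^2\le1+1/L$. Factoring $r_i$ out of coordinate $i$ by homogeneity gives
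$$X_l\le\sqrt{1+1/L}\ \sup\Big|\sum_{n\in D}\zeta_n\psi\big(c_{l-1}(n)\beta,\langle u,g_{l-1}(n)\rangle\big)\Big|.$$
The supremum is over scalars $|\beta|\le\sqrt L$, vectors $|u|\le1$ and the earlier layers.

Restrict $\beta$ to a grid of mesh $1/(2L^2m)$, which needs at most $5L^3m$ points. This changes the sum by at most $1/L$. Let $r=L\log(10L^3m)$. For each grid point and each sign of the sum, apply contraction with $\Phi(s)=\sigma(s)^r$. Summing over these at most $10L^3m$ choices yields
$$\|X_l\|_{L^r}\le\sqrt{1+1/L}\,\Big((10L^3m)^{1/r}\|X_{l-1}\|_{L^r}+\frac1L\Big)\le e^{3/(2L)}\Big(\|X_{l-1}\|_{L^r}+\frac1L\Big).$$
The Khintchine–Kahane inequality gives $\|X_0\|_{L^r}\le\sqrt{r|D|}$. Hence $\mathbb EX_k\le e^{3/2}(\sqrt{r|D|}+1)$.

If $\mathcal G_k$ $\theta/4$-shatters $D$, then $\mathbb EX_k\ge\theta|D|/4$. So $|D|\le Cr/\theta^2$, and the covering theorem applies. ∎

From now on $I$ is either $[1,\infty)$ or $\{1\}$, and $I^\epsilon$ is its closed $\epsilon$-neighborhood.

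**Lemma 6.** *For any $x_1,\dots,x_m$ in the unit ball there is a family $\mathcal E$ of subsets of $\{1,\dots,m\}$ with*
$$\log|\mathcal E|\le H_m:=CL^6\Lambda^2\epsilon^{-2}\log^3(Lm\Lambda/\epsilon)$$
*and the following property. If $\rho(W)\le\rho$ and $f_W$ takes a value $\le-1$ on the unit ball, then some $E\in\mathcal E$ satisfies*
$$\{n:f_W(x_n)\in I\}\subset E\subset\{n:f_W(x_n)\in I^\epsilon\}.\tag{6}$$

*Proof.* Fix $W$ and a reference input. Choose any run $(a_k(n))_k$ from each $x_n$, and set
$$E=\{n:a_L(n)\in I^{\epsilon/4}\}.$$
If $f_W(x_n)\in I$, then the ordinary forward pass is confident, and Lemma 4 gives $n\in E$. If $n\in E$, then the chosen run is confident. Lemma 4, with the roles exchanged, gives $f_W(x_n)\in I^\epsilon$, because $(1\pm\epsilon/4)^2\in[1-\epsilon,1+\epsilon]$. So (6) holds. It remains to choose the runs so that few sets $E$ occur as $W$ varies.

*Reduction to (5).* Replace $W_k$ by $W_k/\mu_k$ and $a_k$ by $a_k/M_k$. The directions $\hat b_k$ do not change, and runs now satisfy $a_k=T_k(a_{k-1})+\eta_k\hat b_k$. Put $\beta_1=0$ and $U_1=W_1$. For $k\ge2$ put
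$$\beta_k=W_k\hat b_{k-1},\qquad U_k=W_k(\mathrm{Id}-\hat b_{k-1}\hat b_{k-1}^\top).$$
Then $|\beta_k|\le1$ and $\|U_k\|\le1$. For $k\ge2$ we also have $T_k(\hat b_{k-1})=s_k\hat b_k$ with $s_k\in[0,1]$. Set $s_1=0$, $c_0=0$ and $c_k=\langle a_k,\hat b_k\rangle$, and define $g_k$ by (5). Note that $c_k\ge0$ for $k<L$.

We claim that $a_k-g_k\in\mathbb R\hat b_k$ for $1\le k<L$. This is clear for $k=1$. If it holds for $k-1$, then $W_ka_{k-1}=c_{k-1}\beta_k+U_kg_{k-1}$. For $k<L$ this gives
$$a_k=g_k+(s_kc_{k-1}+\eta_k)\hat b_k,$$
which proves the claim. For $k=L$ the same identity holds with $U_Lg_{L-1}$ in place of $g_k$. Taking inner products with $\hat b_k$, we obtain
$$c_k(n)=s_kc_{k-1}(n)+z_k(n)+\eta_k(n),\qquad z_k\in\mathcal G_{\min(k,L-1)}.\tag{7}$$
In particular $c_k\in[0,2k]^m$ for $k<L$, so Lemma 5 applies at each step.

*Rounding.* Suppose $c_0,\dots,c_{k-1}$ have been chosen, and consider the set
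$$\{sc_{k-1}+z:\ s\in[0,1],\ z\in\mathcal G_{\min(k,L-1)}\}.$$
It depends on the inputs and on $c_0,\dots,c_{k-1}$, and not otherwise on $W$. Use Lemma 5 with $\theta=\eta/4$, and a grid of mesh $\eta/(8L)$ for $s$. This gives an $\eta/2$-net of size at most
$$R=\exp\big(CL\eta^{-2}\log^3(Lm/\eta)\big).$$
Fix one such net and add $\eta/2$ to every coordinate of its points. By (7), we can choose the $\eta_k(n)\in[0,\eta]$ so that $c_k$ is a point of the shifted net.

By induction, at most $R^L$ vectors $c_L$ occur over all networks. The original output of the run is $-M_Lc_L(n)$. So $E$ is the set of indices at which $c_L$ lies in some interval, and each $c_L$ gives at most $(m+1)^2$ such sets. Substituting the value of $\eta$ completes the proof. ∎

### 4.3 The bound

**Theorem 1.** *Let $L,N\ge2$, $0<\epsilon\le1/L$ and $0<\delta<1$. With probability at least $1-\delta$, the following holds whenever the sample contains both labels. Every depth-$L$ network with $y_nf_W(x_n)\ge1$ for all $n$ has $\rho(W)\ge2^{L/2}$ and satisfies*
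$$\operatorname{err}_P(f_W)\le C\,\frac{L^8\Lambda^2\log^3N+\log(1/\delta)}{N},\qquad\Lambda=\Lambda_L(\rho(W)).\tag{8}$$
*If the network interpolates, then also*
$$\operatorname{err}_P^\epsilon(f_W)\le C\,\frac{L^6\Lambda^2\epsilon^{-2}\log^3N+\log(1/\delta)}{N}.\tag{9}$$

*Proof.* The first claim is Lemma 2. Fix $\rho$ and $I$. Let $\mathbb F$ be the class of networks of norm at most $\rho$ that take a value $\ge1$ and a value $\le-1$ on the unit ball. Say that $f$ *fits* $(x,y)$ if $yf(x)\in I$, and *misses* it if $yf(x)\notin I^\epsilon$.

Let $uN\ge8$. Let $\mathcal B$ be the event that some $f\in\mathbb F$ fits the whole sample and misses a set of probability greater than $u$. By the Chernoff bound, such an $f$ misses at least $uN/2$ points of an independent second sample of size $N$ with probability at least $1/2$.

Condition on the $2N$ labeled points, and swap the $n$th points of the two samples independently with probability $1/2$. Apply Lemma 6 to $f$ for the positive points and to $-f$ for the negative points. We obtain a family of at most $e^{2H_{2N}}$ sets, independent of the swaps, such that for each $f\in\mathbb F$ one of them contains every fitted point and no missed point.

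Consider a fixed set whose complement has at least $uN/2$ elements. The probability that this complement lies entirely in the second sample is at most $2^{-uN/2}$. Therefore
$$\Pr(\mathcal B)\le2e^{2H_{2N}}2^{-uN/2}.$$

Apply this with $\Lambda_L(\rho)=2^j$ and failure probability $\delta2^{-j-2}$, for $j=0,1,\dots$. For a given network, use the least $j$ with $2^j\ge\Lambda_L(\rho(W))$. The extra term of order $j$ is absorbed by $H_{2N}$. We may assume $L^6\Lambda^2\epsilon^{-2}\le N$, since otherwise the claim is trivial. The logarithm in $H_{2N}$ is then $O(\log N)$.

The choice $I=\{1\}$ gives (9). The choice $I=[1,\infty)$ with $\epsilon=1/L$ gives (8). Each choice uses failure probability $\delta/2$. ∎

**Remarks**

- Bound (8) covers quasi-interpolating solutions, and indeed any network that separates the sample. If $\min_ny_nf_W(x_n)=\gamma>0$, apply it to $f_W/\gamma$, whose norm is $\rho(W)/\gamma$.
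- The product of the operator norms is not bounded by $\Lambda$. Take $W_1=(1,-1)^\top w^\top$ with $|w|=1$, $W_k=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ for $1<k<L$, and $W_L=(1,-1)$. This network computes $\langle w,x\rangle$. Its operator norms multiply to $\rho=2^{L-1}$, whereas $\Lambda\le(2+\sqrt3)^{L/2}<1.94^L$.

## 5 Generalization: Lower Bounds

### 5.1 A network of width two

Let $e_+,e_-,e_0,\dots,e_K$ be orthonormal. Put $\alpha=\sqrt{L/(L+1)}$ and $\nu=1/\sqrt{L+1}$, and define the unit vectors
$$v_i=\alpha e_++\nu e_i,\qquad i=0,\dots,K.$$

**Lemma 7.** *Let $L\ge4$ and let $\Lambda=\Lambda_L(\rho)$ satisfy $\Lambda^2\ge10^5L^3$. Let $0<\theta\le1$, $K=\lfloor\Lambda^2/(10^5L^3\theta^2)\rfloor$ and $J\subset\{1,\dots,K\}$. There is a continuous one-parameter family of networks of depth $L$, width two and norm at most $e^{-3/L}\rho$ with*
$$f(e_-)=-1,\qquad f(v_i)=1\quad(i\notin J),\qquad f(v_i)=z\quad(i\in J).$$
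*Along the family, $z$ passes from $1$ to a value strictly below $\max\{0,1-3\theta\}$. At every hidden layer, the points $v_i$ with $i\notin J$ have identical features.*

*Proof.* Put $j=\lfloor L/2\rfloor$, $V=L\tau-9$, $s=V/(2j)$ and $D=\operatorname{diag}(e^{s/2},e^{-s/2})$. Since $e^{L\tau}=\Lambda^2\ge e^{10}$, we have $V\ge1$. For $0\le\omega\le1/\sqrt{LK}$ define
$$W_1=D^{-1}\begin{pmatrix}e_+^\top/\alpha\\ e_-^\top+\omega\sum_{i\in J}e_i^\top\end{pmatrix},\qquad W_2=\dots=W_j=D^{-1},\qquad W_{j+1}=D\begin{pmatrix}1&-L^{-1/2}\\0&1\end{pmatrix}.$$
These are followed by $j-2$ copies of $D$, one identity layer if $L$ is odd, and $W_L=(1,-1)D$.

At layer $j$, the input $e_-$ has features $(0,e^{V/4})$. The input $v_i$ has features $(e^{-V/4},0)$ if $i\notin J$, and $(e^{-V/4},\omega\nu e^{V/4})$ if $i\in J$. The outputs are therefore $-1$, $1$ and
$$z=\sigma\big(1-L^{-1/2}\omega\nu e^{V/2}\big)-\omega\nu.$$
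At $\omega=0$ we have $z=1$. At the largest $\omega$,
$$L^{-1/2}\omega\nu e^{V/2}=\frac{e^{-9/2}\Lambda}{\sqrt{L^2(L+1)K}}\ge\frac{\Lambda}{101\sqrt{L^3K}}\ge3\theta,$$
which gives the claimed final value of $z$.

It remains to bound the norm. Layers $1$ and $j+1$ have squared norm at most $(1+1/L)\,2\cosh s$. The other layers have squared norm $2\cosh s$, except for the identity layer, which has squared norm 2. Writing $\phi(n,V)=n\log\cosh(V/n)$, we get
$$\rho(W)^2\le2^Le^{2/L}e^{\phi(2j,V)},\qquad\text{while}\qquad\rho^2=2^Le^{\phi(L,V+9)}.$$

With $t=V/n\ge0$, we have $\partial_V\phi=\tanh t$ and
$$(\partial_n+\partial_V)\phi=\log\cosh t+(1-t)\tanh t\ge0.$$
This is clear for $t\le1$. For $t\ge1$ it follows from $\log\cosh t\ge t-\log2$ and $\tanh1>\log2$. Since $L-2j\le1$, we conclude that
$$\phi(2j,V)\le\phi(L,V+1)\le\phi(L,V+9)-8\tanh(2/L)\le\phi(L,V+9)-8/L.$$
Hence $\rho(W)^2\le e^{-6/L}\rho^2$. ∎

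Both lower bounds use the following distribution $P_K$. Let $\pi=1/(2\max\{K,4N\})$. The point $(e_-,-1)$ has mass $1/2$. Each point $(v_i,+1)$ with $1\le i\le K$ has mass $\pi$. The remaining mass is on $(v_0,+1)$.

### 5.2 The worst interpolant

**Theorem 2.** *Let $L\ge4$, $N\ge3$ and $\Lambda^2=\Lambda_L(\rho)^2\ge10^5L^3$. Put $K=\lfloor\Lambda^2/(10^5L^3)\rfloor$. With probability at least $1/2$, a sample of size $N$ from $P_K$ contains both labels and is interpolated by a depth-$L$, width-two network with $\rho(W)\le\rho$ and*
$$\operatorname{err}_{P_K}(f_W)\ge\min\Big\{\frac14,\ \frac K{16N}\Big\}.$$
*At every hidden layer of this network, training points of the same class have identical features.*

*Proof.* Let $J$ be the set of indices $i\ge1$ for which $v_i$ is absent from the sample. The expected number of indices $i\ge1$ that are present is at most $NK\pi\le K/8$. By Markov's inequality, $|J|\ge K/2$ with probability at least $3/4$. Both labels occur with probability at least $3/4$.

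Apply Lemma 7 with $\theta=1$, and take the last network of the family. It interpolates the sample and is strictly negative on every $v_i$ with $i\in J$. Its error is $\pi|J|\ge\pi K/2$. ∎

**Remarks**

- The distribution is easy: on its support, $y=\langle e_+/\alpha-e_-,x\rangle$ exactly.
- Fix $\kappa>1$, let $L$ be large, and take $\rho=\kappa2^{L/2}$. By Lemma 2, the network of Theorem 2 is within a factor $\kappa$ of the minimum norm of an interpolant. By (2), it can have error $1/4$ for all $3\le N\le cL^{-3}e^{2\sqrt{L\log\kappa}}$.
- This overfitting does not come from an ability to fit arbitrary labels on these inputs. Suppose a network of norm $\kappa2^{L/2}$ interpolates a balanced labeling of $m$ of the points $v_i$. Each class contains an index with $|W_1e_i|\le F_1\sqrt{2/m}$. The first-layer features of these two points have $\mathcal A\le2F_1^2\sqrt{2/m}$. The proof of Lemma 2 then gives $m\le32\kappa^4$, at every depth.

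### 5.3 Arbitrary training algorithms

Theorem 2 selects an unfavorable interpolant. For quasi-interpolation of test data, the lower bound holds however the network is chosen.

**Theorem 3.** *Let $L\ge4$, $N\ge1$, $0<\epsilon\le1/L$ and $\Lambda^2=\Lambda_L(\rho)^2\ge10^5L^3$. Put $K=\lfloor\Lambda^2/(10^5L^3\epsilon^2)\rfloor$. Consider any algorithm, possibly randomized, that maps $N$ labeled points in $\mathbb R^{K+3}$ to a positively homogeneous function $\hat f$, such as a bias-free ReLU network of any depth and norm. There are a distribution $P$ with equally likely labels and a depth-$L$ network with $\rho(W)\le\rho$ such that $y=f_W(x)$ almost surely and*
$$\mathbb E\operatorname{err}_P^\epsilon(\hat f)\ge c\min\Big\{1,\ \frac{\Lambda^2}{L^3\epsilon^2N}\Big\}.$$

*Proof.* For $J\subset\{1,\dots,K\}$, obtain $P^J$ from $P_K$ by dividing every input by $1+3\epsilon$, except for the $v_i$ with $i\in J$.

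Apply Lemma 7 with $\theta=\epsilon$. Since $0<1-3\epsilon\le1/(1+3\epsilon)$, some member of the family has $z=1/(1+3\epsilon)$. Multiply its last layer by $1+3\epsilon\le e^{3/L}$. The resulting network has norm at most $\rho$ and realizes $P^J$ exactly.

Because $\epsilon\le1/4$, we have $(1+3\epsilon)(1-\epsilon)>1+\epsilon$. A positively homogeneous function therefore cannot be within $\epsilon$ of 1 at both $v_i$ and $v_i/(1+3\epsilon)$.

Now draw $J$ uniformly at random. Given the sample and $\hat f$, each unobserved index $i\ge1$ belongs to $J$ with probability $1/2$. Thus
$$\mathbb E_J\,\mathbb E\operatorname{err}^\epsilon_{P^J}(\hat f)\ge\frac12K\pi(1-\pi)^N\ge\frac7{16}\min\Big\{\frac12,\frac K{8N}\Big\}.$$
Some $J$ attains at least this average. ∎

## 6 Summary

**Generalization and bounds** For bias-free ReLU networks that interpolate both labels, the worst-case dependence of the test error on $\rho$ is given by $\Lambda_L(\rho)^2/N$. In the range of Theorems 2 and 3, the upper and lower bounds differ by $\tilde O(L^{11})$ for classification and by $\tilde O(L^9)$ for quasi-interpolation. By (2), polynomially many samples in $L$ guarantee small classification error for all such interpolants of norm at most $\kappa2^{L/2}$ exactly when $\log\kappa=O(\log^2L/L)$.

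**Remarks**

- The improvement concerns large depth. At fixed $L$ we have $\Lambda/\rho\to1$ as $\rho\to\infty$, and the powers of $L$ are not optimized. We claim no numerical gain for the small-depth experiments of [1].
- For convolutional layers, our results apply with the norms of the full matrices. They do not apply as stated with the kernel norms used in [1], for which Lemma 2 is false. A binary tree with hidden kernels $(1,0)$ and top kernel $(1,-1)$ takes both values $\pm1$ with a kernel norm product of $\sqrt2$.
- Theorem 3 covers the minimum-$\rho$ interpolant, but measures its error by $\operatorname{err}^\epsilon_P$. We do not determine the worst-case classification error of that particular interpolant.

**Conclusion** Fitting two classes uses part of the norm of every layer, and bounds that charge for all of $\rho$ can be exponentially loose in the depth. The remaining part can still be costly. A network within a constant factor of the minimum norm, with layers of rank at most two and fully collapsed training features, can overfit a sample whose size is superpolynomial in its depth.
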